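\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\gM}{\mathcal{M}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\kn}{\text{\textcircled{\scriptsize\upshape k}}}
\newcommand{\re}{\text{\textcircled{\scriptsize\upshape r}}}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\B}{\mathcal{B}(\dia{r},\kn)}
\newcommand{\di}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\ra}{\rightarrow}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Ret}{\mathit{Ret}}
\newcommand{\Close}{\mathit{Close}}
\newcommand{\gap}{\mathit{gap}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Two Memory Tests Make a Very Simple\\ Modal Logic Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

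\maketitle

\begin{abstract}
Modal logic without propositional symbols becomes undecidable when it can
test whether the current state has been visited before. We determine how
many occurrences of this test are needed, truth constants being primitive.
With negative occurrences unrestricted, satisfiability is
\textsc{PSpace}-complete for formulas with no positive occurrence,
\textsc{Tower}-complete for formulas with one, and undecidable for formulas
with two. The last result holds even if these two are the only occurrences.
When positive occurrences are confined to a set $D$ of nonzero modal depths,
satisfiability is decidable exactly if $|D|\le 1$ or $D\subseteq\{1,2,3\}$.
\end{abstract}

\section{Binders and Their Resources}

A binder lets a modal formula recognize a state that it has met earlier.
Blackburn and Seligman~\cite{bs95} turned this ability into an
undecidability proof by means of a \emph{spy point}, a state that is forced
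to see the whole relevant part of the model. Later work asked what such a
proof can do without. For the down-arrow binder of hybrid logic,
propositional symbols are not needed~\cite{abm99}, and one state variable is
enough when they are present~\cite{marx02}.

Decidability returns under restrictions on the shape of formulas. Ten Cate
and Franceschet~\cite{tcf05} forbid the nesting $\bx{\downarrow}\bx$.
Gor\'in and Schr\"oder~\cite{gs12} keep one variable and bound the number of
modalities between its binding and its use: the bound two gives a decidable
logic, and the bound three does not. Neither restriction limits how often a
bound state may be referred to.

\section{Counting Memory Tests}

In memory logics~\cite{affm11} all such references are made by one atom,
$\kn$, which is true at the states that have been stored. The work closest
to ours is that of Hoffmann~\cite{hof15}. His logic $\B$ has no
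propositional symbols, and its only modality stores every state that it
leaves. He shows that it is undecidable, and ends by asking in effect how
much further such a result can be pushed.

His reduction uses $\kn$ throughout, even in the macros that replace
propositional symbols, so the number of occurrences grows with the instance.
We call an occurrence of $\kn$ a \emph{test}, and we find out how many tests
are needed, and where. Decidability turns out to be governed by the positive
ones:
\begin{center}
\begin{tabular}{lll}
positive tests & satisfiability & \\ \hline
none & \textsc{PSpace}-complete & Theorem~\ref{t:zero}\\
one & \textsc{Tower}-complete & Theorem~\ref{t:one}\\
two & undecidable & Theorem~\ref{t:two}
\end{tabular}
\end{center}
Negative tests are unrestricted in this table. The lower bound of the second
line uses them. That of the third line does not, and its two tests sit in one
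fixed formula. We also classify all sets of modal depths at which positive
tests may be allowed (Theorem~\ref{t:depths}), and show that $m$ positive
tests of depth at most $d$ give undecidability exactly when $m\ge2$ and
$d\ge4$ (Theorem~\ref{t:joint}). Unlike the distance in~\cite{gs12}, depth is
measured from the top of the formula.

We put $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. The class \textsc{Tower}
consists of the problems decidable in time $\tow(p(n))$ for some elementary
$p$, and hardness for it refers to elementary many-one
reductions~\cite{schmitz16}.

\section{The fragments of $\B$}

The formulas of $\B$ are given by
\[ F ~:=~ \top ~\mid~ \kn ~\mid~ \neg F ~\mid~ F_1\wedge F_2 ~\mid~ \di F. \]
In~\cite{hof15}, $\top$ abbreviates $\kn\vee\neg\kn$. Here it is primitive,
so that truth constants are not counted as tests. Besides $\bot$, $\vee$,
$\ra$ and $\bx$, we use the macros
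\[ \dia{\gamma}\varphi\equiv\di(\gamma\wedge\varphi),\qquad
   [\gamma]\varphi\equiv\bx(\gamma\ra\varphi). \]

For states of a frame, $x\to y$ means that there is an edge from $x$ to $y$,
and we say that $x$ \emph{sees} $y$. It is convenient to evaluate formulas on
walks $w=w_0\dots w_n$, the memory being $\{w_0,\dots,w_{n-1}\}$:
\[
\begin{array}{lcl}
\gM,w\models\kn &\mbox{iff}& w_n=w_j\mbox{ for some }j<n,\\
\gM,w\models\di\varphi &\mbox{iff}& \gM,wy\models\varphi
  \mbox{ for some $y$ with }w_n\to y.
\end{array}
\]
A formula holds at a state if it holds on the walk of length $0$ at that
state. It is (\emph{finitely}) \emph{satisfiable} if it holds at a state of
some (finite) frame. If $\gamma$ has no tests, then $\dia{\gamma}\kn$ says
that $w_n$ sees a $\gamma$-state among $w_0,\dots,w_n$.

\begin{definition}
A test is \emph{positive} if it lies under an even number of negations, and
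\emph{negative} otherwise. Its \emph{depth} is the number of modalities under
which it lies.
\end{definition}

A test of depth $0$ is false and can be replaced by $\bot$, so all depths
below are at least $1$.

\paragraph{Letters.}
Propositional symbols, or \emph{letters}, $p_1,p_2,\dots$ can be traded for
chains of prescribed lengths. This device is well known~\cite{cr03,hof15}; we
need a version that spends no tests. Put $\rho\equiv\di\bx\bot$, and let
$(\cdot)^*$ fix $\top$ and $\kn$, commute with $\neg$ and $\wedge$, and
satisfy
\[ p_i^*=\dia{\neg\rho}\di^{i+1}\bx\bot,\qquad
   (\di\varphi)^*=\dia{\rho}\varphi^*. \]
The number, polarities and depths of the tests are unchanged.

\begin{lemma}\label{l:letters}
A formula $\varphi$ with letters $p_1,\dots,p_m$ is (finitely) satisfiable
if, and only if, $\varphi^*$ is.
\end{lemma}

\begin{proof}
Take a frame for $\varphi^*$. Make $p_i$ true where $p_i^*$ holds, and delete
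the edges whose target falsifies $\rho$, both conditions being read in the
original frame. By induction, a subformula $\psi$ holds on a walk of the new
model iff $\psi^*$ holds on that walk in the old one.

Conversely, add to a model of $\varphi$ a chain $d_{m+1}\to\dots\to d_0$. Let
every old state see $d_0$, and let it see $d_{i+1}$ if it satisfies $p_i$.
Among the successors of an old state, $\rho$ now selects exactly the old
ones, and $p_i^*$ agrees with $p_i$ on old states. The same induction
applies.
\end{proof}

From now on we use letters freely. By \emph{colours} we mean pairwise
inconsistent formulas $p_i\wedge\bigwedge_{j\ne i}\neg p_j$, over a finite
set of letters reserved for this purpose.

\paragraph{Trees with back edges.}
We begin with the cases in which a model can be unravelled. A \emph{palm} is
a model based on a rooted tree in which every state sees its children,
possibly some of its ancestors (by \emph{back edges}), and nothing else. A
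state counts as its own ancestor, and its \emph{level} is its distance from
the root in the tree. The set of states on a walk from the root is closed
under ancestors.

\begin{lemma}\label{l:palm}
Let $D$ be empty, a singleton, or $\{1,2,3\}$. A satisfiable formula
$\varphi$ whose positive tests have their depths in $D$ holds at the root of
a palm in which back edges leave only from the levels $d-1$ with $d\in D$.
\end{lemma}

\begin{proof}
Let $\gM,s\models\varphi$. We build $\gN$ and a map $f\colon\gN\to\gM$ level
by level, sending the root to $s$. A state $u$ has the letters of $f(u)$, and
gets one edge for each successor $y$ of $f(u)$. If $u$ has level $d-1$ with
$d\in D$, and $f(v)=y$ for some ancestor $v$ of $u$, this edge goes to one
such $v$. Otherwise it goes to a new child, which is mapped to $y$. Thus $f$
is a bijection from the successors of $u$ to those of $f(u)$.

We claim that if $u_0\dots u_n$ is a walk from the root, $n\in D$, and
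$f(u_n)=f(u_j)$ for some $j<n$, then $u_n\in\{u_0,\dots,u_{n-1}\}$. If
$D=\{n\}$, then $u_0\dots u_{n-1}$ uses no back edge. So $u_{n-1}$ has level
$n-1$ and $u_j$ is one of its ancestors. The last edge is therefore a back
edge, and leads to a visited state. If $D=\{1,2,3\}$, then $u_{n-1}$ has
level at most $2$, and the same conclusion follows whenever $u_j$ is an
ancestor of $u_{n-1}$. If it is not, then $0<j<n-1$, so $n=3$ and $j=1$.
Moreover $u_1$ is a child of the root and $u_2$ is the root. Then $u_1$ and
$u_3$ are successors of the root with the same image, so they are equal.

Put $\varphi$ in negation normal form, treating literals as atomic. For a
subformula $\psi$ occurring at depth $n$ and a walk $w$ of length $n$ from
the root, we show by induction that $\gM,f(w)\models\psi$ implies
$\gN,w\models\psi$. For $\kn$ this is the claim. For $\neg\kn$, states with
distinct images are distinct. The modalities are handled by the bijections
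between successors, and the other cases are immediate.
\end{proof}

\begin{theorem}\label{t:zero}
Satisfiability of $\B$-formulas without positive tests is
\textsc{PSpace}-complete.
\end{theorem}

\begin{proof}
Let $\varphi'$ be $\varphi$ with $\bot$ in place of $\kn$. The two formulas
agree on trees, and by Lemma~\ref{l:palm} each has a tree model if it has a
model at all. Satisfiability in the basic modal logic is
\textsc{PSpace}-complete~\cite{ladner77}. This gives the upper bound and,
with Lemma~\ref{l:letters}, the lower bound.
\end{proof}

Palms can be shrunk by the usual pruning argument for trees of bounded
height.

\begin{theorem}\label{t:upper}
Suppose that the positive tests of $\varphi$ all have the same depth, or all
have depth at most $3$. If $\varphi$ is satisfiable, it has a model of size
at most $\tow(O(|\varphi|))$. Satisfiability of such formulas is in
\textsc{Tower}.
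\end{theorem}

\begin{proof}
Let $m=|\varphi|$. Take the palm given by Lemma~\ref{l:palm} and delete the
levels beyond $m$, which the evaluation never reaches. The \emph{label} of a
state consists of its level, the letters of $\varphi$ that it satisfies, and
the levels of the ancestors that it sees. Its \emph{type}, defined from the
leaves upwards, consists of its label and, for each type $t$, the number
$\min(m,n_t)$, where $n_t$ counts its children of type $t$. If there are $K$
types on one level, there are at most $2^{O(m)}(m+1)^K$ on the level above.
Starting from the root, keep $\min(m,n_t)$ children of each type $t$ below
every state that is kept. The result is a palm of size at most $\tow(O(m))$
in which, by induction from the leaves, all states retain their types.

Say that two walks from the roots of these two palms \emph{match} if some
bijection between their sets of states preserves types and parents, and sends
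one walk to the other. Matching walks agree on $\kn$ and on the letters. If
their length is less than $m$, any further step on either side can be
matched. A back edge is matched using the labels, and a step to a visited
child using the bijection. For a step to an unvisited child of type $t$, both
current states have the same number $c<m$ of visited children of type $t$.
One of them has at least $c+1$ children of that type, hence so has the other.
It follows by induction on subformulas that the two roots agree on $\varphi$.

To decide satisfiability, search through all models up to this size.
\end{proof}

\section{\textsc{Tower}-hardness with one positive test}

One positive test can make the leaves of a tree see its root. We show that
this is enough for negative tests to simulate quantification over the tree.

Fix a height $q\ge1$. A \emph{term} is either the constant $o$, of level
$|o|=0$, or a variable $x$ with a fixed level $|x|\in\{1,\dots,q\}$.
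\emph{Tree formulas} are built from $\top$, $\bot$, $p(x)$ and $\neg p(x)$,
for letters $p$, by $\wedge$, $\vee$ and the quantifiers $\exists y{\in}x$
and $\forall y{\in}x$, where $x$ is a term and $|y|=|x|+1$. They are
interpreted in letter-labelled trees of height at most $q$: the constant is
the root, and $y\in x$ ranges over the children of $x$. Negation is available
by duality. Bound variables are always renamed apart.

Let $\psi$ be a tree sentence. Its simulation uses these kinds of states,
distinguished by colours over new letters:
\begin{itemize}
\item the \emph{root}, of colour $O$, and the other \emph{nodes} of the tree,
      of colour $N$;
\item for each variable $y$ of $\psi$, \emph{switches} of colour $S_y$ below
      the nodes of level $|y|$. As in~\cite{hof15}, a node is marked by
      visiting its switch;
\item \emph{tail states}, of colour $U$, which lead from a switch down to
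      level $q+1$.
\end{itemize}
They are described by three conjuncts:
\begin{enumerate}
\item $O$
\item $\bigwedge_y\,[N]^{|y|}\dia{S_y}\dia{U}^{q-|y|}\top$
\item $\bx^{q+1}\dia{O}\kn$
\end{enumerate}
The first macro below goes from the root to the value of $x$. The second one
marks the current node with $y$ and returns to the root:
\[
\begin{array}{lcl}
@_x\varphi &\equiv& [N]^{|x|}(\dia{S_x}\kn\ra\varphi)
   \qquad(\mbox{and } @_o\varphi\equiv\varphi),\\
\mathit{mark}_y\,\varphi &\equiv& \dia{S_y}\dia{U}^{q-|y|}[O\wedge\kn]\varphi.
\end{array}
\]
Let $(\cdot)^\#$ fix $\top$ and $\bot$, commute with $\wedge$ and $\vee$, and
satisfy
\[
\begin{array}{lcl@{\qquad}lcl}
p(x)^\# &=& @_x\,p, &
(\exists y{\in}x\,\chi)^\# &=& @_x\dia{N}\mathit{mark}_y\,\chi^\#,\\
(\neg p(x))^\# &=& @_x\neg p, &
(\forall y{\in}x\,\chi)^\# &=& @_x[N]\mathit{mark}_y\,\chi^\#.
\end{array}
\]
Let $\mathit{Sim}(\psi)$ be the conjunction of 1--3 and $\psi^\#$. All tests
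in $\psi^\#$ are negative. The only positive test is the one in conjunct~3,
of depth $q+2$.

\begin{lemma}\label{l:sim}
$\mathit{Sim}(\psi)$ is satisfiable if, and only if, $\psi$ is true in some
tree of height at most $q$.
\end{lemma}

\begin{proof}
Call a palm \emph{prepared} if its root satisfies 1--3 and its back edges
leave only from level $q+1$. Its \emph{core} is the tree formed by the root
and the states reached from it by at most $q$ steps to $N$-states. By
Lemma~\ref{l:palm}, if $\mathit{Sim}(\psi)$ is satisfiable then it holds in a
prepared palm. Also, every tree of height at most $q$ is the core of a
prepared palm. Indeed, for each $y$, hang below each node of level $|y|$ a
path coloured $S_y,U,\dots,U$ that ends at level $q+1$, and let its last
state see the root. So it suffices to show that $\psi^\#$ holds at the root
of a prepared palm iff $\psi$ is true in its core.

Let $g$ assign core states of the right levels to some of the variables. A
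walk \emph{records} $g$ if it starts and ends at the root, contains no other
$O$-state, contains no $S_y$-state when $g(y)$ is undefined, and contains
exactly one $S_y$-state, a child of $g(y)$, when $g(y)$ is defined. Let
$\chi$ be a subformula of $\psi$, let $g$ be defined on exactly the variables
bound above $\chi$, and let $w$ record $g$. We show by induction that
$w\models\chi^\#$ iff $\chi$ is true in the core under $g$.

The extensions of $w$ by $|x|$ steps to $N$-states follow the branches to the
core states of level $|x|$. Such a state sees only its children, so it
satisfies $\dia{S_x}\kn$ iff it is $g(x)$. Hence $@_x\varphi$ holds on $w$
iff $\varphi$ holds on the extension of $w$ to $g(x)$. This settles the
literals, and the Boolean cases are clear.

For a quantifier, $\dia{N}$ or $[N]$ then ranges over the children $v$, in
the core, of the value of $x$. By~2, some path coloured $S_y,U,\dots,U$ leads
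from $v$ to level $q+1$. The end of any such path sees the root, by~3 applied
to its branch, on which the root is the only $O$-state. So $[O\wedge\kn]$
makes exactly one step, to the root. Whichever path was taken, the resulting
walk records $g[y\mapsto v]$, and the induction hypothesis applies.
\end{proof}

It remains to describe large structures by shallow trees. We use the
classical coding of hereditarily finite sets by trees (see~\cite{ch90,fg04}
for lower bounds of this kind). Let $x\approx_0y$ be $\top$, and let
$x\approx_{j+1}y$ be
\[ (\forall x'{\in}x\,\exists y'{\in}y\;x'\approx_jy')\wedge
   (\forall y'{\in}y\,\exists x'{\in}x\;x'\approx_jy'). \]
Give every node the $0$-code $\emptyset$, and let its $(j+1)$-code be the set
of $j$-codes of its children. Then $\approx_j$ expresses equality of
$j$-codes. There are $\tow(j)$ possible $j$-codes, and each belongs to the
root of some tree of height at most $j$.

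Given $n$ and a relational first-order sentence $\sigma$, put $q=n+2$. Define
a tree sentence $\sigma_n$ by conjoining
$\exists f{\in}o\,\exists x{\in}f\,\top$ with the result of these
replacements in $\sigma$:
\[
\begin{array}{lcl}
\exists x &\mapsto& \exists f{\in}o\,\exists x{\in}f
   \qquad\mbox{(dually for $\forall x$)},\\
x=y &\mapsto& x\approx_ny,\\
Q(x_1,\dots,x_r) &\mapsto& \exists f{\in}o\,\bigl(p_Q(f)\wedge
   \bigwedge_{i\le r}\exists u{\in}f\,(p_i(u)\wedge u\approx_nx_i)\bigr).
\end{array}
\]
Its size is at most exponential in $n+|\sigma|$.

\begin{lemma}\label{l:fo}
If $\sigma_n$ is true in a tree of height at most $n+2$, then $\sigma$ has a
finite model. If $\sigma$ has a model with at most $\tow(n)$ elements, then
$\sigma_n$ is true in such a tree.
\end{lemma}

\begin{proof}
A tree with a node of level $2$ determines a finite structure. Its elements
are the $n$-codes of the nodes of level $2$. The relation $Q$ is given by the
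last replacement, whose truth depends only on the $n$-codes of the $x_i$. By
induction on formulas, the tree satisfies $\sigma_n$ iff this structure
satisfies $\sigma$.

Every structure with at most $\tow(n)$ elements arises in this way, up to
isomorphism. Choose for its elements $a$ trees $t_a$ of height at most $n$
with distinct $n$-codes. For each $a$, give the root a child without letters,
with a copy of $t_a$ below it. For each true atom $Q(a_1,\dots,a_r)$, give
the root a child labelled $p_Q$, and put below it copies of
$t_{a_1},\dots,t_{a_r}$ whose roots are labelled $p_1,\dots,p_r$
respectively.
\end{proof}

\begin{theorem}\label{t:one}
Satisfiability of $\B$-formulas with at most one positive test is
\textsc{Tower}-complete.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{t:upper}. For hardness, fix a
deterministic Turing machine that runs in time $\tow(p(|s|))$ on input $s$,
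with $p$ elementary. The standard proof of Trakhtenbrot's
theorem~\cite[Section~9.1]{libkin04} computes from $s$, in polynomial time, a
relational sentence $\sigma$ with two properties. If $\sigma$ has a finite
model, then $s$ is accepted. If $s$ is accepted in $t$ steps, then $\sigma$
has a model of size polynomial in $t+|s|$. This size is at most $\tow(n)$ for
$n=p(|s|)+|s|+c$, with a suitable constant $c$. By Lemmas~\ref{l:letters},
\ref{l:sim} and~\ref{l:fo}, $s$ is accepted iff $\mathit{Sim}(\sigma_n)^*$ is
satisfiable. This formula is computable in elementary time.
\end{proof}

\section{Undecidability with two tests}

Put $e_1=(1,0)$, $e_2=(0,1)$, $e_3=(-1,-1)$ and $E=\{e_1,e_2,e_3\}$. These
three vectors sum to zero. A \emph{tiling system} $\gT$ is a finite set of
tiles with two binary relations $\sim_1$ and $\sim_2$. A tiling of $\Nat^2$,
or of a torus $(\Int/n\Int)^2$, is a map $u\mapsto t_u$ such that
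$t_u\sim_it_{u+e_i}$ for $i=1,2$. By a theorem of Gurevich and
Koryakov~\cite{gk72}, the systems that tile some torus and those that do not
tile $\Nat^2$ are recursively inseparable.

Say that a formula \emph{encodes} $\gT$ if it has a finite model whenever
$\gT$ tiles a torus, and has a model only if $\gT$ tiles $\Nat^2$. If such
formulas can be computed within a fragment, then both satisfiability and
finite satisfiability are undecidable for that fragment. By repeating a
tiling, we may assume that the side of the torus is a multiple of~$4$.

\paragraph{Combs.}
Grid positions are represented by \emph{cells}, with colours $Z_c$ for
$c\in(\Int/4\Int)^2$. Indices of colours are always read modulo $4$. Tiles
are further letters, constrained by
\[ \tau~\equiv~\bigwedge_c\Bigl(Z_c\ra\bigvee_t t\Bigr)~\wedge~
   \bigwedge_{c}\ \bigwedge_{i=1,2}\ \bigwedge_{t\not\sim_it'}
   \bigl(Z_c\wedge t\ra[Z_{c+e_i}]\neg t'\bigr). \]
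The \emph{parent} of $v\in\Nat^2\setminus\{0\}$ is $v-e_2$ if $v$ lies on the
vertical axis, and $v-e_1$ otherwise. A \emph{comb} in a model is a family
$(z_u)_{u\in\Nat^2}$ of states, not necessarily distinct, such that $z_u$
satisfies $Z_u\wedge\tau$, and $z_u\to z_v$ whenever $u$ is the parent
of~$v$.

\begin{lemma}\label{l:comb}
$\gT$ tiles $\Nat^2$ if some comb has either of the following properties,
where all indices range over $\Nat^2$:
\begin{description}
\item[Squares.] If $z_u\to z_{u+e_2}$, then $z_{u+e_1}\to z_{u+e_1+e_2}$.
\item[Triangles.] If $z_u\to z_{u+e}\to z_{u+e+e'}$ for distinct
      $e,e'\in E$, then $z_{u+e+e'}\to z_u$.
\end{description}
\end{lemma}

\begin{proof}
Triangles give squares. Indeed, let $v=u+e_1+e_2$, so that $u=v+e_3$. From
$z_u\to z_{u+e_2}\to z_v$ we get $z_v\to z_u$, and from
$z_v\to z_u\to z_{u+e_1}$ we get $z_{u+e_1}\to z_v$. Squares give
$z_u\to z_{u+e_2}$ for all $u$, by induction on the first coordinate. By
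$\tau$, choosing a tile true at each $z_u$ then yields a tiling.
\end{proof}

\paragraph{The reduction.}
Two tests have to maintain the spy, draw the comb and close its triangles. We
arrange this with four kinds of states:
\begin{itemize}
\item the \emph{spy}, of colour $O$, where the formula is evaluated;
\item the \emph{cells}, of colours $Z_c$, which the spy need not see;
\item \emph{handles}, of colours $H_c$, through which the spy reaches the
      cells;
\item \emph{links}, of colours $L_c$, which lead from one handle to the next.
\end{itemize}
Write $Z$, $H$ and $L$ for the disjunctions of the corresponding colours. The
first conjuncts have no tests, and are taken for all $c$:
\begin{enumerate}
\setcounter{enumi}{3}
\item $O\ra\di L_0\wedge\bx\neg O$
\item $L_c\ra\di H_c\wedge\bx\neg L$
\item $H_c\ra\di Z_c\wedge\di L_{c+e_1}\wedge\di L_{c+e_2}$
\item $Z_c\ra\bigwedge_{e\in E\cup\{0\}}\bx(\neg H_{c+e}\wedge\neg Z_{c-e})$
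\end{enumerate}
Let $\chi$ be the conjunction of 4--7 and $\tau$, and put
$\alpha_\gT\equiv O\wedge\bigwedge_{i=0}^4\bx^i\chi$. The tests occur in two
more conjuncts, whose conjunction $\theta$ does not depend on $\gT$:
\begin{enumerate}
\setcounter{enumi}{7}
\item $\bx\bx[L\vee O]\dia{L\vee O}\kn$
\item $\bx[\neg O]\bx[Z\vee O]\dia{H\vee Z}\kn$
\end{enumerate}
Each asks for an edge back into the current walk, without saying to which
position. Where a particular edge is wanted, the colours leave no other
choice. Where none is wanted, as after two grid steps in the same direction,
an edge to a handle meets the demand harmlessly.

\begin{lemma}\label{l:two}
$\alpha_\gT\wedge\theta$ encodes $\gT$.
\end{lemma}

\begin{proof}
Suppose that $\gT$ tiles a torus. Take a state $o$ of colour $O$ and, for
each position $u$, states $\ell_u$, $h_u$, $z_u$ of colours $L_u$, $H_u$,
$Z_u$. Put the tile of $u$ on $z_u$. The edges are as follows, for all $u$
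and all $e\in E$:
\[
\begin{array}{l@{\qquad\qquad}l}
o\to\ell_u,\ h_u & h_u\to z_u,\ \ell_{u+e}\\
\ell_u\to o,\ h_u & z_u\to z_{u+e},\ h_{u-e},\ h_{u+2e},\ h_{u-2e}.
\end{array}
\]
Modulo $4$, none of the vectors $-e$ and $\pm2e$ lies in $E\cup\{0\}$. Hence
7 holds everywhere, and so clearly do 4--6 and $\tau$.

For~8, a walk that ends in a link can return to $o$, and a walk that ends in
$o$ can return to the link from which it came. For~9, consider a walk
$o\,w_1w_2w_3w_4$ with $w_2\ne o$. If $w_4=o$, then $w_3$ is a link and $w_2$
is a handle, which $o$ sees. The walks in which $w_4$ is a cell are all
listed here, with $e,e'\in E$ and $e\ne e'$:
\[
\begin{array}{llll|l}
w_1&w_2&w_3&w_4&w_4\mbox{ sees}\\ \hline
\ell_u&h_u&z_u&z_{u+e}&h_u\\
h_u&\ell_{u+e}&h_{u+e}&z_{u+e}&h_u\\
h_u&z_u&h_{u-e}&z_{u-e}&z_u\\
h_u&z_u&h_{u\pm2e}&z_{u\pm2e}&h_u\\
h_u&z_u&z_{u+e}&z_{u+2e}&h_u\\
h_u&z_u&z_{u+e}&z_{u+e+e'}&z_u
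\end{array}
\]
So this finite model satisfies $\alpha_\gT\wedge\theta$ at $o$.

Conversely, let $\alpha_\gT\wedge\theta$ hold at a state $o$ of any model.
All states considered below are within four steps of $o$, so they
satisfy~$\chi$.

\emph{The spy.} Suppose that $o\to\ell\to h\to\ell'$, where $\ell,\ell'$ are
links and $h$ is a handle. By~8 on this walk, $\ell'$ sees one of
$o,\ell,\ell'$, and by~5 it sees $o$. The walk $o\,\ell\,h\,\ell'\,o$ has one
handle and no cell, so 9 gives $o\to h$. By~8 on $o\,h\,\ell'\,o$, the state
$o$ sees $o$ or $\ell'$, and by~4 it sees $\ell'$.

We can therefore choose states $\ell_v$, $h_v$, $z_v$ of colours $L_v$,
$H_v$, $Z_v$ for all $v\in\Nat^2$, by recursion along parents. Take
$o\to\ell_0$ by~4, then $\ell_v\to h_v\to z_v$ by 5 and~6, and
$h_u\to\ell_v$ by~6 when $u$ is the parent of $v$. At each stage the previous
paragraph shows that $o$ sees $\ell_v$ and $h_v$.

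\emph{The comb.} Let $u$ be the parent of $v$. By~9 on
$o\,h_u\,\ell_v\,h_v\,z_v$, the cell $z_v$ sees one of $h_u,h_v,z_v$.
Conjunct~7 excludes the last two, so $z_v\to h_u$. By~9 on
$o\,h_v\,z_v\,h_u\,z_u$, the cell $z_u$ sees one of $h_v,z_v,h_u,z_u$. Since
$v-u\in E$, conjunct~7 leaves only $z_v$. So $(z_u)$ is a comb.

\emph{The triangles.} Let $z_u\to z_v\to z_w$, where $v-u$ and $w-v$ are
distinct members of $E$. Then $u-w$ is the third member. By~9 on
$o\,h_u\,z_u\,z_v\,z_w$, the cell $z_w$ sees one of $h_u,z_u,z_v,z_w$, and
conjunct~7 leaves only $z_u$. Lemma~\ref{l:comb} now applies.
\end{proof}

Number the letters so that those used for colours come first. Then $\theta^*$
is independent of $\gT$, and $\alpha_\gT^*\wedge\theta^*$ encodes $\gT$ by
Lemma~\ref{l:letters}. We have proved:

\begin{theorem}\label{t:two}
There is a fixed $\B$-formula $\theta^*$ with exactly two tests, both
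positive, such that it is undecidable, given a formula $\alpha$ without
letters or tests, whether $\alpha\wedge\theta^*$ is satisfiable. The same
holds for finite satisfiability.
\end{theorem}

\section{Undecidability at prescribed depths}

The tests of $\theta$ have depths $4$ and $5$. If more tests are allowed, any
two depths that escape Theorem~\ref{t:upper} will do. This time the spy sees
the cells directly. We use:
\begin{align*}
\beta &\equiv O\wedge\di Z_0\wedge\bx\Bigl(\tau\wedge\bigwedge_c
  (Z_c\ra\di Z_{c+e_1}\wedge\di Z_{c+e_2}\wedge\bx\neg Z_c)\Bigr),\\
\Ret &\equiv [Z][Z]\dia{O}\kn,\\
\Close &\equiv \bigwedge_{c}\bigwedge_{e\in E}[Z_c][Z_{c+e}]
  \Bigl([O]\dia{Z_{c+e}}\kn\wedge
  \bigwedge_{e'\in E\setminus\{e\}}[Z_{c+e+e'}]\dia{Z_c}\kn\Bigr).
\end{align*}
In each of the following formulas $\Phi_{a,b}$, all tests are positive and
have depth $a$ or $b$:
\begin{align*}
\Phi_{3,4}&\equiv\beta\wedge\Ret\wedge\Close,\\
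\Phi_{2,4}&\equiv\beta\wedge[Z]\dia{O}(\kn\wedge\dia{Z}\dia{Z}\kn)
   \wedge[Z]\Ret\wedge\Close,\\
\Phi_{1,b}&\equiv\beta\wedge\dia{O}\kn\wedge[O]^{b-4}([O]\Ret\wedge\Close)
   \qquad(b\ge4).
\end{align*}

\begin{lemma}\label{l:depths}
Let $1\le a<b$ and $b\ge4$. From $\gT$ one can compute a formula that encodes
$\gT$ and whose tests are all positive and of depth $a$ or $b$.
\end{lemma}

\begin{proof}
We first show that the formulas displayed above encode $\gT$. Given a tiled
torus, take $o$ and the cells $z_u$, coloured and tiled as before, with edges
$o\to z_u\to o$ and $z_u\to z_{u+e}$ for $e\in E$. Then $\Phi_{3,4}$ and
$\Phi_{2,4}$ hold at $o$; the second conjunct of the latter is witnessed by
the walks $o\,z_u\,o\,z_{u-e_1}\,z_u$. After adding a loop at $o$, the
formula $\Phi_{1,b}$ holds there.

Now let $\Phi_{3,4}$ hold at a state $o$. Suppose that $o\to x\to y$, where
$x$ and $y$ have colours $Z_c$ and $Z_{c+e}$ with $e\in E$. By $\Ret$ we have
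$y\to o$, and by $\Close$ on $o\,x\,y\,o$ we have $o\to y$. So $\beta$ lets
us choose a comb among the successors of $o$. The three corners of a triangle
have distinct colours, so the last part of $\Close$ gives the triangle
property. By Lemma~\ref{l:comb}, $\gT$ tiles $\Nat^2$.

Each of the other formulas implies $\Phi_{3,4}$ at $o$. Assume $\Phi_{2,4}$,
and let $o\to x\to y$ with $x,y$ cells. The second conjunct gives a walk
$o\,x\,o\,x'$ ending in a cell that sees $x$ or $x'$, and $\beta$ excludes
$x'$. Then $[Z]\Ret$ on $o\,x'\,x\,y$ gives $y\to o$, as $\Ret$ requires.
Under $\Phi_{1,b}$ the state $o$ is reflexive, so $\Ret$ and $\Close$ hold on
walks of the form $o\dots o$. They have no tests of depth $0$, so they hold
at $o$ as well.

For general $a$ and $b$, let $j=\min(a-1,b-4)$. Then $\Phi_{a-j,b-j}$ is one
of the formulas above. Take a new colour $P$, and apply to that formula the
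operation $\varphi\mapsto P\wedge\di\varphi$, $j$ times. The tests now have
depths $a$ and $b$. They are only made at states satisfying $O$ or $Z$, so
remembered $P$-states do not affect them. Thus a model of the new formula
satisfies the old one at some state, and a model of the old formula yields
one of the new formula by adding a path of $j$ fresh $P$-states leading
to~$o$.
\end{proof}

\begin{theorem}\label{t:depths}
Let $D$ be a set of positive integers, and consider the $\B$-formulas whose
positive tests have their depths in $D$. The following are equivalent:
\begin{enumerate}
\item[(a)] $|D|\le1$ or $D\subseteq\{1,2,3\}$;
\item[(b)] their satisfiability problem is decidable;
\item[(c)] their finite satisfiability problem is decidable;
\item[(d)] they have the finite model property.
\end{enumerate}
The same equivalence holds if negative tests are forbidden.
\end{theorem}

\begin{proof}
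By Theorem~\ref{t:upper}, (a) implies the rest. If (a) fails, then $D$
contains some $a<b$ with $b\ge4$, so (b) and (c) fail by
Lemmas~\ref{l:depths} and~\ref{l:letters}. Formulas translate into
first-order logic, with one variable for each position of a walk, so
unsatisfiability is recursively enumerable. So is finite satisfiability.
Hence (d) would make satisfiability decidable for the formulas of this
reduction, and (d) fails too.
\end{proof}

Finally, negative tests can compress $\Close$ to a single positive test. The
macro $\gap$ recognizes that the current cell and a visited cell form the
right-hand side of a square:
\begin{align*}
\gap&\equiv\bigvee_c\Bigl(Z_{c+e_1}\wedge\dia{O}\dia{Z_c}\bigl(
  \dia{Z_{c+e_1}}\kn\wedge\dia{Z_{c+e_2}}\dia{Z_{c+e_1+e_2}}\kn\bigr)\Bigr),\\
\Close'&\equiv\bx\bx[O\vee\gap]\dia{Z\wedge[Z]\neg\kn}\kn.
\end{align*}
Since $\gap$ occurs as an antecedent, only the last test of $\Close'$ is
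positive.

\begin{lemma}\label{l:joint}
$\beta\wedge\Ret\wedge\Close'$ encodes $\gT$.
\end{lemma}

\begin{proof}
Let the formula hold at $o$, and let $o\to x\to y$ with $x,y$ cells. Then
$y\to o$ by $\Ret$. By $\Close'$ on $o\,x\,y\,o$, the state $o$ sees a
visited cell that sees no visited cell. This cannot be $x$, so $o\to y$. As
before we get a comb of successors of $o$, and every $z_v$ with $v\ne0$ sees
$o$. Suppose that $z_u\to z_{u+e_2}$, and put $v=u+e_1+e_2$. The walk
$o\,z_v\,o\,z_{u+e_1}$ satisfies $\gap$, as one sees by continuing to $o$ and
then to $z_u$. So $z_{u+e_1}$ sees $z_v$ or itself, and $\beta$ excludes the
latter. This is the square property, and Lemma~\ref{l:comb} applies.

Given a tiled torus, take the edges $o\to z_u\to o$ and $z_u\to z_{u+e}$ for
$e\in\{e_1,e_2\}$ only. Clearly $\beta$ and $\Ret$ hold. The states that
$\gap$ adds to a walk before a test do not have the colour being tested. So
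$\gap$ holds on a walk ending in $z_u$ only if that walk contains cells
$z_{u'}$ and $z_{u'+e_2}$ with $u'\equiv u$ modulo~$4$. There are three kinds
of walks of length $3$ from $o$, with $e,e'\in\{e_1,e_2\}$:
\begin{itemize}
\item On $o\,z_u\,z_{u+e}\,o$, the last diamond of $\Close'$ is witnessed by
      $z_{u+e}$.
\item On $o\,z_v\,o\,z_u$, if $\gap$ holds then $v=u+e_2$, and $z_v$ is a
      witness.
\item On $o\,z_{u-e-e'}\,z_{u-e}\,z_u$, $\gap$ fails, because none of $0$,
      $-e$ and $-e-e'$ is congruent to $e_2$ modulo $4$.
\end{itemize}
Hence $\Close'$ holds at $o$.
\end{proof}

The positive tests of this formula have depths $3$ and $4$. Together with
Lemma~\ref{l:letters} and Theorem~\ref{t:upper}, this gives:

\begin{theorem}\label{t:joint}
Satisfiability of $\B$-formulas with at most $m$ positive tests, each of
depth at most $d$, and arbitrary negative tests, is undecidable if, and only
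if, $m\ge2$ and $d\ge4$.
\end{theorem}

\section{Closing Remarks}

Hoffmann's theorem survives the removal of all but two occurrences of $\kn$,
and two is the least possible number. Our lower bounds carry over to the
memory logic of~\cite{affm11}, which has an ordinary diamond and a separate
storing operator $\re$, when its memory is initially empty. It suffices to
replace each of our diamonds by $\re\di$, which introduces no tests.

One finer question is left open. Theorem~\ref{t:two} uses two tests in all
and reaches depth $5$, while Lemma~\ref{l:joint} keeps its two positive tests
within depth $4$ with the help of negative ones. We do not know whether
satisfiability is decidable for formulas that have only two tests in all,
both of depth at most~$4$.

\end{document}
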